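# An Accelerated Frank-Wolfe Type Algorithm over Trace-Norm Balls with an Optimal Number of 1-SVDs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an accelerated Frank-Wolfe type algorithm for minimizing a smooth, strongly convex function over a trace-norm ball. Let $\kappa$ be the condition number and $k$ the rank of the minimizer. The `blockFW` algorithm of Allen-Zhu, Hazan, Hu and Li uses $O(\kappa\log\frac1\varepsilon)$ gradients and $O(k\kappa\log\frac1\varepsilon)$ top singular-vector computations (1-SVDs). Ours uses $O(\sqrt\kappa\log\frac1\varepsilon)$ gradients and $O(k\kappa+k\sqrt\kappa\log\frac1\varepsilon)$ 1-SVDs. It is not told $k$, it needs no complementarity condition, and strong convexity may be relaxed to quadratic growth around a unique minimizer. We prove that the number of 1-SVDs is optimal up to a constant factor among deterministic Frank-Wolfe type methods. With approximate singular vectors, the algorithm also improves the total running time.

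## 1 Introduction

Low-rank learning tasks such as matrix completion and phase retrieval are commonly relaxed to the convex problem

$$\min_{X\in\mathbb R^{m\times n}}\{f(X):\|X\|_*\le 1\},\tag{1.1}$$

where $\|X\|_*$ is the trace norm. Suppose that $f$ is $\beta$-smooth and $\alpha$-strongly convex, put $\kappa=\beta/\alpha$, and suppose that the minimizer $X^*$ has rank $k$.

Accelerated projected gradient descent (PGD) solves (1.1) in $O(\sqrt\kappa\log\frac1\varepsilon)$ iterations [18], but a projection may require a full singular value decomposition (SVD). The Frank-Wolfe (FW) method needs only a 1-SVD per iteration, but takes $O(\beta/\varepsilon)$ iterations [12]. Conditional gradient sliding [13] attains the accelerated number of gradients and still uses $O(\beta/\varepsilon)$ 1-SVDs. Allen-Zhu, Hazan, Hu and Li [1] showed that one $k$-SVD per iteration gives the rate of *unaccelerated* PGD. Counting a $k$-SVD as $k$ computations of 1-SVD, their algorithm `blockFW` uses $O(k\kappa\log\frac1\varepsilon)$ of them.

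Much of the later work relies on a gap in the spectrum of $\nabla f(X^*)$, that is, on a complementarity condition. Such a gap makes projections low-rank near $X^*$ [6]. After a burn-in phase that depends on the gap, it also gives linearly convergent [3, 19] or accelerated [7] variants of FW. The method of [19] adapts to the unknown rank. Without complementarity, Garber [8] gave a parameter-free method over the spectrahedron that uses $O\big(\frac{k(\beta+G)}{\alpha\,\sigma_{\min}(X^*)}\log\frac1\varepsilon\big)$ eigenvector computations, where $G$ bounds the gradients. Among linear rates that depend only on $k$ and $\kappa$, the bound of [1] is the best we know of.

Garber [9] recently studied acceleration for *weak proximal oracles*, which abstract the step of `blockFW`. He proved that $\Omega(\kappa)$ oracle calls are necessary for deterministic methods. His feasible set is a hidden polytope, and his bound does not grow with $1/\varepsilon$. This leaves the following open.

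> **Our Question.** Can Problem (1.1) be solved at the accelerated rate with low-rank SVDs, from a cold start and without complementarity? How many 1-SVDs are needed in total?

### 1.1 Our Results

Our algorithm, `shrinkFW`, is a restarted accelerated method. In place of a projection, it computes a few top singular values and shrinks the small ones slightly more than a projection would. The extra shrinkage lowers the potential function by an amount proportional to the number of surplus singular vectors computed. One inequality therefore controls both the error and the work.

**Convergence.** Let $h_1=f(0)-f(X^*)$. We show in Theorem 3.2 that `shrinkFW` reaches error $\varepsilon$ after $O(\sqrt\kappa\log\frac{k\kappa h_1}{\varepsilon})$ gradient evaluations and

$$T=O\Big(k\kappa+k\sqrt\kappa\log\frac{h_1}{\varepsilon}\Big)\quad\text{computations of 1-SVD.}\tag{1.2}$$

Thus the cost $k\kappa$, which `blockFW` pays each time it halves the error, is paid only once.

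| algorithm | rank per SVD | # gradients | # 1-SVDs |
|---|---|---|---|
| accelerated PGD [18] | $\min\{m,n\}$ | $\sqrt\kappa\log\frac1\varepsilon$ | $\min\{m,n\}\sqrt\kappa\log\frac1\varepsilon$ |
| FW [12] | 1 | $\beta/\varepsilon$ | $\beta/\varepsilon$ |
| sliding [13] | 1 | $\sqrt\kappa\log\frac1\varepsilon$ | $\beta/\varepsilon$ |
| `blockFW` [1] | $k$, given | $\kappa\log\frac1\varepsilon$ | $k\kappa\log\frac1\varepsilon$ |
| `shrinkFW` | adaptive | $\sqrt\kappa\log\frac1\varepsilon$ | $k\kappa+k\sqrt\kappa\log\frac1\varepsilon$ |
| lower bound (Theorem 5.1) | any | any | $k\kappa+k\sqrt\kappa\log\frac1\varepsilon$ |

Table 1: Methods for Problem (1.1). Constants and the numerators inside logarithms are omitted.

**Optimality.** Both terms of (1.2) are necessary for every deterministic first-order method whose iterates are built from the singular vectors it has computed. This holds even for quadratic $f$, and even if gradients are free.

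**SVD Complexity.** With approximate singular vectors, the total time of either algorithm, apart from gradient evaluations, is $\tilde O\big(k\kappa\,(\mathsf{nnz}(\nabla)+k\kappa(m+n))\cdot\Lambda\big)$. Here $\mathsf{nnz}(\nabla)$ is the cost of multiplying a gradient by a vector. Let $G$ bound $\alpha+\|\nabla f\|_2$ along the run, and let $\sigma=\sigma_{\min}(X^*)$. Then [1, Eq. (1.2)] and our Theorem 4.4 give, respectively,

$$\Lambda_{\texttt{blockFW}}=\min\Big\{\sqrt{\tfrac G\varepsilon},\ \tfrac{\kappa}{\sigma}\sqrt{\tfrac G\alpha}\Big\},\qquad \Lambda_{\texttt{shrinkFW}}=\min\Big\{\sqrt{\tfrac G\varepsilon},\ \big(\tfrac{kG^2}{\alpha\varepsilon}\big)^{1/4},\ \sqrt{\tfrac{G}{\alpha\sigma}}\Big\}.$$

The bound that is poly-logarithmic in $1/\varepsilon$ improves by a factor $\kappa/\sqrt\sigma$. For that bound our algorithm takes $\sigma$, or a lower estimate of it, as input.

**Relation to Known Techniques.** The accelerated scheme is standard [21]. Our scalar map is firm shrinkage [5], the proximal map of the minimax concave penalty [23]. Absorbing the concavity of a penalty into the curvature of $f$ appears in [16]. The closest precursor of our key lemma is the *relative concavity* of Liu and Barber [15], who showed that operators between hard and soft thresholding behave most like convex projections. Decreasing a threshold to keep iterates sparse is the homotopy idea of [14, 22]. The cumulative work of sparse accelerated iterates has been studied for $\ell_1$-regularized PageRank [4, 24], and enlarging a partial SVD until a threshold is crossed goes back at least to [2]. Our contributions are the inequality of Lemma 3.1, its amortization across scales, its extension to approximate SVDs, and the matching lower bound.

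## 2 Preliminaries and Notation

We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, continued by zeros, and $\sigma_{\min}(A)$ is the least non-zero one. Let $\mathsf{nnz}(A)\ge m+n$ bound the time to multiply $A$ or $A^\top$ by a vector. Let $\mathcal B$ be the feasible set of (1.1). We use von Neumann's inequality $\langle A,B\rangle\le\sum_i\sigma_i(A)\sigma_i(B)$ and Weyl's inequality $\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B)$.

For the upper bounds, $f$ is convex and differentiable on $\mathcal B$, and for some $0<\alpha\le\beta$ and all $X,Y\in\mathcal B$,

$$f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac\beta2\|Y-X\|_F^2,\qquad h(X):=f(X)-f(X^*)\ge\tfrac\alpha2\|X-X^*\|_F^2 .$$

The second condition is *quadratic growth*, and it follows from $\alpha$-strong convexity. We assume $X^*\ne0$, and write $x_i=\sigma_i(X^*)$ and $k=\mathsf{rank}(X^*)$.

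**The Accelerated Scheme.** Start from $X_0=Z_0\in\mathcal B$. For $t\ge1$ put $\eta_t=\frac2{t+1}$ and

$$\begin{aligned}&Y_t=X_{t-1}+\eta_t(Z_{t-1}-X_{t-1}),&&A_t=Z_{t-1}-\tfrac t{2\beta}\nabla f(Y_t),\\&\text{choose }Z_t\in\mathcal B,&&X_t=X_{t-1}+\eta_t(Z_t-X_{t-1}).\end{aligned}\tag{2.1}$$

Define the potential $P_t=\frac{t(t+1)}{4\beta}h(X_t)+\frac12\|Z_t-X^*\|_F^2$.

**Fact 2.1.** *For any choice of $Z_t\in\mathcal B$, we have $P_t\le P_{t-1}+\langle A_t-Z_t,X^*-Z_t\rangle$.*

*Proof.* We have $X_t-Y_t=\eta_t(Z_t-Z_{t-1})$. Smoothness and convexity at $Y_t$ give

$$h(X_t)\le(1-\eta_t)h(X_{t-1})+\eta_t\langle\nabla f(Y_t),Z_t-X^*\rangle+\tfrac{\beta\eta_t^2}2\|Z_t-Z_{t-1}\|_F^2 .$$

After multiplication by $\frac{t(t+1)}{4\beta}$, the first term on the right becomes $\frac{(t-1)t}{4\beta}h(X_{t-1})$. The other two sum to at most

$$\langle Z_{t-1}-A_t,Z_t-X^*\rangle+\tfrac12\|Z_t-Z_{t-1}\|_F^2=\tfrac12\|Z_{t-1}-X^*\|_F^2-\tfrac12\|Z_t-X^*\|_F^2+\langle A_t-Z_t,X^*-Z_t\rangle.\qquad\square$$

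Accelerated PGD takes $Z_t$ to be the projection of $A_t$ onto $\mathcal B$, which makes the last inner product non-positive.

## 3 An Accelerated Rank-Adaptive Variant of Frank-Wolfe

If (2.1) is restarted every $\Theta(\sqrt\kappa)$ steps, the inner product in Fact 2.1 may be as large as $\rho\|X^*-Z_t\|_F^2$ with $\rho=\Theta(1/\sqrt\kappa)$. This costs only a constant factor in the potential. We use this freedom to make $Z_t$ cheap.

### 3.1 The Shrinkage Step

Fix $\rho\in(0,\frac14]$ and a scale $s>0$, and put $\tau=\rho s$. Define

$$\phi(y)=\begin{cases}0,&y\le\tau,\\ (y-\tau)/(1-\rho),&\tau\le y\le s,\\ y,&y\ge s.\end{cases}$$

This function is non-decreasing and $\frac43$-Lipschitz, and $\phi(y)\le y_+$. For $z=\phi(y)$,

$$y\le(1-\rho)z+\rho\max\{s,z\}\le z+\tau,\quad\text{and the first inequality is an equality if }z>0.\tag{3.1}$$

---
**Algorithm 1** `Shrink`$(A,s,\rho)$

1. **for** $p=1,2,4,8,\dots$ **do**
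2. &emsp; $(a_i,u_i,v_i)_{i\in[p]}\leftarrow p\text{-SVD}(A)$ &emsp; ⋄ *the top $p$ singular values and vectors*
3. &emsp; $\lambda\leftarrow$ the least $\lambda\ge0$ with $\sum_{i\in[p]}\phi(a_i-\lambda)\le1$
4. &emsp; $z_i\leftarrow\phi(a_i-\lambda)$ for $i\in[p]$
5. &emsp; **if** $z_p\le3\tau$ **then return** $Z=\sum_{i\in[p]}z_iu_iv_i^\top$

---

Line 3 is a piecewise linear problem in one variable and takes $O(p\log p)$ time. If $p>\min\{m,n\}$, we regard $A$ as padded with zero rows and columns. Then $a_p=0$ and the loop stops. The output lies in $\mathcal B$, and a call that stops at block size $p$ costs at most $2p-1$ computations of 1-SVD.

Two quantities describe $X^*$ at scale $s$:

$$r(s)=|\{i:x_i>s\}|,\qquad b(s)=\sum_ix_i(10s-x_i)_+ .$$

**Lemma 3.1.** *If `Shrink`$(A,s,\rho)$ returns $Z$ at block size $p$, then*

$$\langle A-Z,X^*-Z\rangle\le\rho\|X^*-Z\|_F^2+\rho\,b(s)-\rho^2s^2\big(\lfloor p/2\rfloor-2r(s)\big)_+ .$$

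The proof is in Appendix A. The last term pays for the singular vectors beyond $O(r(s))$. The bias $b(s)$ can be of order $ks^2$ at one scale, but not at many. Indeed, the contribution of $x_i$ to $b(s)/s^2$ is zero for $s\le x_i/10$ and at most $10x_i/s$ otherwise. Its sum over all dyadic scales is therefore $O(1)$. This is why the term $k\kappa$ in (1.2) carries no logarithm.

### 3.2 Our Algorithm and Its Convergence

Let $g=\|\nabla f(0)\|_2$.

---
**Algorithm 2** `shrinkFW`

**Input:** $\alpha,\beta$

1. $S\leftarrow\lceil8\sqrt\kappa\rceil$, $\ \rho\leftarrow\frac1{4S}$, $\ W_1\leftarrow0$, $\ s_1\leftarrow$ any number in $[g/\alpha,\,2g/\alpha]$
2. **for** epochs $j=1,2,\dots$ **do**
3. &emsp; run (2.1) for $t=1,\dots,S$ from $X_0=Z_0=W_j$, with $Z_t\leftarrow$ `Shrink`$(A_t,s_j,\rho)$
4. &emsp; $W_{j+1}\leftarrow X_S$, $\ s_{j+1}\leftarrow s_j/2$

---

**Theorem 3.2.** *The errors $h_j=h(W_j)$ of `shrinkFW` satisfy $h_j\le7\alpha\min\{ks_j^2,s_j\}$ for all $j$. For every $J\ge1$, the number of 1-SVDs in the first $J$ epochs is*

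$$O\Big(\kappa\min\{k,1/s_J\}+\sqrt\kappa\sum_{j\le J}\big(1+r(s_j)\big)\Big)\le O\big(k\kappa+k\sqrt\kappa\,J\big).\tag{3.2}$$

*Consequently, for $0<\varepsilon\le h_1/2$, the algorithm reaches error $\varepsilon$ within $O(\sqrt\kappa\log\frac{k\kappa h_1}\varepsilon)$ gradient evaluations and*

$$T=O\Big(\min\Big\{k\kappa+k\sqrt\kappa\log\frac{h_1}\varepsilon,\ \ \frac\beta\varepsilon+\sqrt\kappa\log\frac g\varepsilon\Big\}\Big)$$

*computations of 1-SVD.*

The proof is in Appendix A. The second bound on $T$ shows that, even when $X^*$ has high rank, the FW guarantee is retained up to an additive $O(\sqrt\kappa\log\frac g\varepsilon)$. The computable error bound $7\alpha s_j$ can serve as a stopping rule.

*Remark 3.3 (spectrahedron).* The bound on $h_j$ and the count (3.2) also hold over $\{X\succeq0:\mathrm{Tr}X=1\}$. Start from any feasible $W_1$ with $s_1=\max\{1,\|\nabla f(W_1)\|_2/\alpha\}$. Then $h_1\le2\alpha s_1=2\alpha\min\{ks_1^2,s_1\}$, which is all that the proofs of these two claims require of the start. Apply `Shrink` to $A_t+cI$, with $c$ so large that $A_t+cI\succeq(2+s_j)I$. Then $u_i=v_i$ and $\lambda>0$, so $Z_t$ is feasible. The shift does not affect Lemma 3.1, because $\langle I,X^*-Z_t\rangle=0$.

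## 4 Running Time Analysis

We now replace the exact SVDs by an iterative solver. We work in exact arithmetic, and charge $O(p^2(m+n))$ for the SVD of a dense matrix with $O(p)$ rows or columns.

### 4.1 Step 1: The Necessary SVD Accuracy

Singular values close to $\sigma_p(A)$ may be clustered, so their vectors cannot be resolved quickly. The next definition asks for high accuracy only above that cluster.

**Definition 4.1.** *Let $a_1\ge\dots\ge a_p\ge0$, and let $\{u_i\}_{i\in[p]}$ and $\{v_i\}_{i\in[p]}$ be orthonormal. They form a $(\tau,\xi)$-accurate $p$-SVD of $A$ if there are $A'$ with $\|A-A'\|_2\le\xi$ and $0\le\ell\le p$ such that*

1. *$A'^\top u_i=a_iv_i$ for all $i\in[p]$;*
2. *$A'v_i=a_iu_i$ for all $i\in[\ell]$;*
3. *$R:=A'-\sum_{i\le\ell}a_iu_iv_i^\top$ satisfies $\|R\|_2\le a_p+\tau$.*

An exact $p$-SVD is $(\tau,0)$-accurate, with $A'=A$ and $\ell=p$. For $p>\min\{m,n\}$ we always use an exact one.

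**Lemma 4.2.** *Suppose `Shrink` uses $(\tau,\xi)$-accurate SVDs with $\tau=\rho s$ and $\xi\le\tau/4$. Then Lemma 3.1 holds with $2\xi$ added to its right-hand side.*

This is proved together with Lemma 3.1 in Appendix A.

### 4.2 Step 2: The Time Complexity

**Lemma 4.3.** *Given $c\ge\sigma_p(A)$, $\bar c\ge\|A\|_F$ and $\tau,\xi,\pi>0$, a $(\tau,\xi)$-accurate $p$-SVD can be computed with probability at least $1-\pi$ in time*

$$\tilde O\big(p\cdot\mathsf{nnz}(A)\sqrt{1+c/\tau}+p^2(m+n)\big).$$

*Here $\tilde O$ hides logarithmic factors in $m$, $1/\pi$ and $(c+\bar c+\tau)/\min\{\tau,\xi\}$.*

The cost grows polynomially as the scale decreases. However, $b(s)=0$ for $s\le\sigma_{\min}(X^*)/10$, so there is no need to go below that scale. Suppose we are given $\sigma\in[0,\sigma_{\min}(X^*)]$; the value $\sigma=0$ is allowed. In epoch $j$ we call `Shrink` at scale $\bar s_j$ with $(\rho\bar s_j,\xi_j)$-accurate SVDs, where

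$$\bar s_j=\max\{s_j,\sigma/10\},\qquad\xi_j=\tfrac12\rho^2\min\{s_j,s_j^2\}.$$

Let $G$ and $\mathsf{nnz}(\nabla)$ bound $\alpha+\|\nabla f(Y)\|_2$ and $\mathsf{nnz}(\nabla f(Y))$ over all query points $Y$.

**Theorem 4.4.** *For $0<\varepsilon\le h_1/2$, with probability at least $1-\pi$, this implementation reaches error $\varepsilon$ within the gradient and 1-SVD counts of Theorem 3.2. Its total time, apart from gradient evaluations, is*

$$\tilde O\Big(k\kappa\big(\mathsf{nnz}(\nabla)+k\kappa(m+n)\big)\cdot\min\Big\{\sqrt{\tfrac G\varepsilon},\ \big(\tfrac{kG^2}{\alpha\varepsilon}\big)^{1/4},\ \sqrt{\tfrac G{\alpha\sigma}}\Big\}\Big),$$

*where $\tilde O$ hides poly-logarithmic factors in $m,n,\kappa,G/\alpha,G/\varepsilon$ and $1/\pi$.*

Lemma 4.3 and Theorem 4.4 are proved in Appendix B.

## 5 A Matching Lower Bound

Consider a deterministic algorithm that knows $m,n,k,\alpha,\beta$ and learns about $f$ by querying $(f(X),\nabla f(X))$ at matrices of its choice. We count every iterate or output as a query. The *width* of a query is the dimension of the space spanned by its columns and the columns of all earlier queries.

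For FW started at $0$, sliding, `blockFW` and `shrinkFW`, the width never exceeds the number of 1-SVDs performed. This remains true if one adds line searches, away steps, or full re-optimization over the subspaces found so far.

**Theorem 5.1.** *Let $k\ge1$, $\kappa=\beta/\alpha\ge16$ and $0<\delta<\frac12$. For every deterministic algorithm there are dimensions $m,n$ and a $\beta$-smooth, $\alpha$-strongly convex quadratic $f$ with $\mathsf{rank}(X^*)=k$, such that every query $X$ with $h(X)\le\delta\,h(0)$ has width*

$$\Omega\big(k\kappa+k\sqrt\kappa\log(1/\delta)\big).$$

Each term comes from its own instance. In the next two lemmas, the algorithm is fixed and an *instance* is a quadratic as in the theorem.

**Lemma 5.2.** *There is an instance on which every query of width at most $k\kappa/8$ has $h(X)\ge h(0)/2$.*

**Lemma 5.3.** *Let $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. For every integer $N\ge0$ there is an instance on which every query of width at most $N$ has $h(X)\ge(1-q^2)\,q^{2N/k}\,h(0)$.*

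Both proofs use resisting oracles in the manner of [17] and are given in Appendix C. Lemma 5.2 is a trace-norm counterpart of the bound in [9], with the objective hidden instead of the feasible set. For $k=1$, Lemma 5.3 is essentially the classical bound for strongly convex quadratics [17, 18]. The factor $k$ comes from a determinant argument.

*Proof of Theorem 5.1.* Lemma 5.2 gives $\Omega(k\kappa)$. If $\delta>1/\kappa$, then $k\sqrt\kappa\log\frac1\delta\le k\kappa$ and we are done. Otherwise, let $N$ be the largest integer strictly below $\frac18k(\sqrt\kappa-1)\log\frac1\delta$. Since $\log\frac1q\le\frac2{\sqrt\kappa-1}$, we have $q^{2N/k}>\sqrt\delta$. Also $1-q^2\ge1/\sqrt\kappa\ge\sqrt\delta$. So Lemma 5.3 forces width at least $N+1$. Take the instance that gives the larger bound. $\square$

## 6 Conclusion

In the worst case, deterministic Frank-Wolfe type methods need $\Theta(k\kappa+k\sqrt\kappa\log\frac{h_1}\varepsilon)$ computations of 1-SVD for Problem (1.1). This number can be attained together with an accelerated number of gradients and without knowing $k$.

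Our lower bound does not cover randomized algorithms, and we do not claim that the running time in Theorem 4.4 is optimal. Unlike the method of [8], ours needs $\alpha$, $\beta$ and a unique minimizer. We have not evaluated it empirically.

## References

[1] Z. Allen-Zhu, E. Hazan, W. Hu, Y. Li. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. NeurIPS, 2017.

[2] J.-F. Cai, E. Candès, Z. Shen. A singular value thresholding algorithm for matrix completion. SIAM J. Optim., 2010.

[3] L. Ding, Y. Fei, Q. Xu, C. Yang. Spectral Frank-Wolfe algorithm: strict complementarity and linear convergence. ICML, 2020.

[4] K. Fountoulakis, D. Martínez-Rubio. Complexity of classical acceleration for $\ell_1$-regularized PageRank. arXiv:2602.21138.

[5] H.-Y. Gao, A. Bruce. WaveShrink with firm shrinkage. Statistica Sinica, 1997.

[6] D. Garber. On the convergence of projected-gradient methods with low-rank projections for smooth convex minimization over trace-norm balls and related problems. arXiv:1902.01644.

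[7] D. Garber. Accelerated Frank-Wolfe algorithms: complementarity conditions and sparsity. arXiv:2511.02821.

[8] D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569.

[9] D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423.

[10] M. Gu. Subspace iteration randomization and singular value problems. SIAM J. Sci. Comput., 2015.

[11] C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NeurIPS, 2015.

[12] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. ICML, 2013.

[13] G. Lan, Y. Zhou. Conditional gradient sliding for convex optimization. SIAM J. Optim., 2016.

[14] Q. Lin, L. Xiao. An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization. Comput. Optim. Appl., 2015.

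[15] H. Liu, R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. arXiv:1804.08841.

[16] P.-L. Loh, M. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. JMLR, 2015.

[17] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] H. Qi, H. Wang, L. Zhang. Rank-adaptive and linearly convergent Frank-Wolfe method over spectrahedron via nonconvex oracle. arXiv:2609.08522.

[20] A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. SIAM J. Matrix Anal. Appl., 2006.

[21] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[22] L. Xiao, T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. SIAM J. Optim., 2013.

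[23] C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. Ann. Statist., 2010.

[24] B. Zhou. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918.

# Appendix

## A Missing Proofs for Section 3

### Proof of Lemmas 3.1 and 4.2

We prove Lemma 4.2, which contains Lemma 3.1 as the case of exact SVDs and $\xi=0$. Let $a_i,u_i,v_i,\lambda,z_i$ belong to the last round of `Shrink`, and let $A',\ell,R$ be as in Definition 4.1. Put $z_i=0$ for $i>p$, and $r=r(s)$. The sequence $z_i$ is non-increasing. By continuity of $\phi$, if $\lambda>0$ then $\sum_iz_i=1$.

Let $M=A'-(1-2\rho)Z$. Expanding gives

$$\langle A'-Z,X^*-Z\rangle-\rho\|X^*-Z\|_F^2=\langle M,X^*\rangle-\rho\|X^*\|_F^2-\big(\langle A',Z\rangle-(1-\rho)\|Z\|_F^2\big).\tag{A.1}$$

By property 1, the equality case of (3.1), and $\lambda\sum_iz_i=\lambda$,

$$\langle A',Z\rangle-(1-\rho)\|Z\|_F^2=\sum_{i\le p}z_i\big(a_i-(1-\rho)z_i\big)=\lambda+\rho\sum_iz_i\max\{s,z_i\}.\tag{A.2}$$

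*The singular values of $M$.* The stopping rule and (3.1) give $a_p\le\lambda+4\tau$, so $\|R\|_2\le\lambda+5\tau$. For $\ell<i\le p$ we have $a_i=u_i^\top Rv_i\le\lambda+5\tau$, and hence $z_i\le5\tau$. Write

$$M=\sum_{i\le\ell}\big(a_i-(1-2\rho)z_i\big)u_iv_i^\top+R',\qquad R'=R-(1-2\rho)\sum_{\ell<i\le p}z_iu_iv_i^\top .$$

Then $\|R'\|_2\le\lambda+10\rho s$. Properties 1 and 2 give $R'v_i=0$ and $R'^\top u_i=0$ for $i\le\ell$. By (3.1) and $z_i\le a_i$, the $i$-th coefficient in the first sum lies in $[0,\lambda+2\rho\max\{s,z_i\}]$. The singular values of $M$ are these coefficients together with those of $R'$. Since $z_i$ is non-increasing,

$$\sigma_i(M)\le\lambda+\rho\max\{2z_i,10s\}\quad\text{for all }i.$$

*Reduction to scalars.* Apply von Neumann's inequality to $\langle M,X^*\rangle$, and use $\sum_ix_i\le1$ and (A.2). The multiplier $\lambda$ cancels, and (A.1) is at most $\rho\sum_ic_i$, where

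$$c_i=x_i\max\{2z_i,10s\}-x_i^2-z_i\max\{s,z_i\}.$$

If $z_i\le5s$, then $c_i\le x_i(10s-x_i)-sz_i$. If $z_i>5s$, then $c_i=-(z_i-x_i)^2\le0$. If moreover $i>r$, then $x_i\le s$, so $c_i\le-z_i(z_i-2s)\le-sz_i$. Hence $\sum_ic_i\le b(s)-s\sum_{i>r}z_i$. Also $\langle A-A',X^*-Z\rangle\le\xi\|X^*-Z\|_*\le2\xi$. Therefore

$$\langle A-Z,X^*-Z\rangle\le\rho\|X^*-Z\|_F^2+\rho\,b(s)-\tau\sum_{i>r}z_i+2\xi .$$

*The mass of the tail.* It remains to show that $\sum_{i>r}z_i\ge\tau(\lfloor p/2\rfloor-2r)_+$. We may assume $p\ge2$ and $p>4r$. Let $\hat a_i,\hat\lambda,\hat z_i$ belong to the previous round. That round did not stop, so $\hat z_i>3\tau$ for all $i\le p/2$.

Property 1 gives $\sigma_i(A')\ge a_i$ for $i\le p$. The singular values of $A'$ are $a_1,\dots,a_\ell$ together with those of $R$, so property 3 gives $\sigma_i(A')\le a_i+\tau$. Thus $a_i\in[\sigma_i(A)-\tau-\xi,\ \sigma_i(A)+\xi]$, and the same holds for $\hat a_i$. So $|a_i-\hat a_i|\le\frac32\tau$ for $i\le p/2$. Recall that $\phi$ is non-decreasing and $\frac43$-Lipschitz.

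- **Case 1:** $\lambda\le\hat\lambda$. Then $z_i\ge\hat z_i-2\tau>\tau$ for $i\le p/2$, so $\sum_{i>r}z_i\ge\tau(p/2-r)$.
- **Case 2:** $\lambda>\hat\lambda$. Then $\sum_iz_i=1\ge\sum_i\hat z_i$, and $z_i\le\hat z_i+2\tau$ for $i\le r$. Hence
$$\sum_{i>r}z_i\ge\sum_{r<i\le p/2}\hat z_i-2\tau r\ge\tau(3p/2-5r)\ge\tau(p/2-2r).\qquad\square$$

### Proof of Theorem 3.2

Let $p_{j,t}$ be the final block size in step $t$ of epoch $j$. Define

$$e_{j,t}=\big(\lfloor p_{j,t}/2\rfloor-2r(s_j)\big)_+,\qquad E_j=\sum_{t\le S}e_{j,t},\qquad\bar b_j=b(s_j)+\rho\min\{s_j,s_j^2\}.$$

By Lemma 3.1, every step of epoch $j$ satisfies

$$\langle A_t-Z_t,X^*-Z_t\rangle\le\rho\|X^*-Z_t\|_F^2+\rho\bar b_j-\rho^2s_j^2e_{j,t}.\tag{A.3}$$

We use nothing else about the outputs $Z_t\in\mathcal B$. The extra term in $\bar b_j$ leaves room for the errors of Section 4.

*One epoch.* Fact 2.1 and (A.3) give

$$(1-2\rho)P_t\le P_{t-1}+\rho\bar b_j-\rho^2s_j^2e_{j,t}.$$

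Multiply by $(1-2\rho)^{t-1}$ and sum over $t\in[S]$. Since $(1-2\rho)^S\ge1-2\rho S=\frac12$, we get $P_S+\rho^2s_j^2E_j\le2P_0+\frac12\bar b_j$. Quadratic growth gives $P_0\le h_j/\alpha$, and $S^2\ge64\kappa$ gives $P_S\ge16h_{j+1}/\alpha$. Thus

$$\frac{16h_{j+1}}\alpha+\rho^2s_j^2E_j\le\frac{2h_j}\alpha+\frac{\bar b_j}2.\tag{A.4}$$

*The error.* Let $\omega(s)=\min\{ks^2,s\}$, so that $2\omega(s_{j+1})\le\omega(s_j)\le4\omega(s_{j+1})$. Convexity gives $h_1\le\alpha s_1\|X^*\|_*$. Hence

$$\|X^*\|_*^2\le k\|X^*\|_F^2\le2kh_1/\alpha\le2ks_1\|X^*\|_* .$$

So $\|X^*\|_*\le\min\{1,2ks_1\}$ and $h_1\le2\alpha\omega(s_1)$.

Next, $b(s)\le\min\{25ks^2,10s\}$, so $\bar b_j\le26\,\omega(s_j)$. If $h_j\le7\alpha\omega(s_j)$, then (A.4) gives

$$h_{j+1}\le\tfrac{27}{16}\alpha\omega(s_j)\le7\alpha\omega(s_{j+1}).$$

The error bound follows by induction.

*The work.* Put $\psi_j=h_j/(\alpha s_j^2)$. Dividing (A.4) by $s_j^2=4s_{j+1}^2$ gives

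$$4\psi_{j+1}+\rho^2E_j\le2\psi_j+\frac{b(s_j)}{2s_j^2}+\frac\rho2.\tag{A.5}$$

For each non-zero $x_i$, a geometric series gives

$$\sum_{j\le J}\frac{x_i(10s_j-x_i)_+}{s_j^2}\le\sum_{j\le J:\ s_j>x_i/10}\frac{10x_i}{s_j}\le\min\Big\{200,\frac{20x_i}{s_J}\Big\}.$$

Summing over $i$ yields $\sum_{j\le J}b(s_j)/s_j^2\le200\min\{k,1/s_J\}$. Also $\psi_1\le2\min\{k,1/s_J\}$. Sum (A.5) over $j\le J$. The terms $\psi_2,\dots,\psi_J$ on the right are absorbed by those on the left, so

$$\sum_{j\le J}E_j\le\frac{104}{\rho^2}\min\{k,1/s_J\}+\frac J{2\rho}.$$

A step costs at most $2p_{j,t}-1\le4e_{j,t}+8r(s_j)+1$ computations of 1-SVD. Since $1/\rho=4S=O(\sqrt\kappa)$, this proves (3.2).

*The target accuracy.* Let $J\ge0$ be least with $7\alpha\omega(s_{J+1})\le\varepsilon$. Then $J\ge1$, because $7\alpha\omega(s_1)\ge h_1>\varepsilon$. By minimality,

$$7\alpha ks_J^2>\varepsilon\quad\text{and}\quad7\alpha s_J>\varepsilon.\tag{A.6}$$

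Moving from $0$ along the top singular pair of $-\nabla f(0)$ shows that

$$h_1\ge\max_{\gamma\in[0,1]}\big(\gamma g-\tfrac\beta2\gamma^2\big)\ge\tfrac12\min\{g,g^2/\beta\}.$$

Hence $\alpha\omega(s_1)\le\min\{2g,8k\kappa h_1\}$. As $\omega(s_j)$ at least halves in each epoch, $J=O\big(\log(\min\{g,k\kappa h_1\}/\varepsilon)\big)$. This bounds the number $SJ$ of gradients.

Finally, $r(s)\le\min\{k,\ 2h_1/(\alpha s^2),\ 1/s\}$. The epochs with $\alpha ks_j^2\ge2h_1$ contribute at most $\frac43k$ to $\sum_{j\le J}r(s_j)$, by a geometric series. By (A.6), there are $O(\log\frac{h_1}\varepsilon)$ other epochs, and each contributes at most $k$. Since $\sqrt\kappa\log(k\kappa)=O(k\kappa)$, the first bound on $T$ follows from (3.2). The second follows from (3.2) and $\sum_{j\le J}r(s_j)\le2/s_J<14\alpha/\varepsilon$. $\square$

## B Missing Proofs for Section 4

### Proof of Lemma 4.3

We apply Chebyshev filters to a Gaussian block, as in the analysis of [11]. If $p>\min\{m,n\}$, we can form $A$ and compute its full SVD within the stated time. So assume $p\le\min\{m,n\}$. Set

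$$\nu=\tau/5,\qquad\zeta=\min\{\nu,\xi\},\qquad\bar\mu=(\lceil c/\nu\rceil+3)\nu,\qquad\epsilon_0=\zeta/(\bar\mu+\bar c).$$

Write $\sigma_i=\sigma_i(A)$. Let $\bar u_1,\dots,\bar u_m$ be a corresponding basis of left singular vectors, let $\bar v_i$ be the right singular vectors, and put $\bar U=[\bar u_1,\dots,\bar u_p]$.

Draw a standard Gaussian $\Omega\in\mathbb R^{m\times p}$. A standard Gaussian $p\times p$ matrix $H$ satisfies $\Pr[\|H^{-1}\|_2\ge y]\le2.35\sqrt p/y$ [20]. Also $\mathbb E\|\Omega\|_F^2=mp$. So with probability at least $1-\pi$ we have $\|\Omega\|_2\|(\bar U^\top\Omega)^{-1}\|_2\le K$, for some fixed $K=\mathrm{poly}(m/\pi)$. On this event, $w\mapsto\bar U^\top w$ is a bijection from $\mathrm{range}(\Omega)$ to $\mathbb R^p$, and $\|w\|\le K\|\bar U^\top w\|$.

For $\mu\in\{\nu,2\nu,\dots,\bar\mu\}$, let $F_\mu=\mathsf T_d(2AA^\top/\mu^2-I)$, where $\mathsf T_d$ is the Chebyshev polynomial of degree $d$. The eigenvalue of $F_\mu$ at $\bar u_i$ lies in $[-1,1]$ if $\sigma_i\le\mu$. It is at least $\frac12(1+\sqrt{\nu/\mu})^d$ if $\sigma_i\ge\mu+\nu$. Choose $d=O(\sqrt{\bar\mu/\nu}\log(K/\epsilon_0))$ so that the latter is at least $K/\epsilon_0$.

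Let $\mathcal Q_\mu=\mathrm{range}(F_\mu\Omega)$, with orthogonal projector $\Pi_\mu$. Call $\mu$ *good* if $\sigma_p(\Pi_\mu A)\ge\mu-\nu$. Computing $\mathcal Q_\mu$ and testing this takes $O(pd\cdot\mathsf{nnz}(A)+p^2(m+n))$ time. We need two observations.

**(a)** *If $\sigma_p\ge\mu+\nu$, then $\mu$ is good.* Take $w\in\mathrm{range}(\Omega)$ with $\|\bar U^\top w\|=1$, and let $y=F_\mu w$. Then $\|y\|\ge K/\epsilon_0$, while the component of $y$ in the span of $\{\bar u_i:\sigma_i\le\mu\}$ has norm at most $K$. So $\dim\mathcal Q_\mu=p$, and $\|A^\top y\|\ge\mu(1-\epsilon_0)\|y\|\ge(\mu-\nu)\|y\|$ for all $y\in\mathcal Q_\mu$.

**(b)** *If $\sigma_p\le\mu$ and $\sigma_i\ge\mu+\nu$, then $\mathrm{dist}(\bar u_i,\mathcal Q_\mu)\le\epsilon_0$.* Here $i<p$, so $\mathrm{range}(\Omega)$ contains a vector $\bar u_i+w'$ with $\bar U^\top w'=0$ and $\|w'\|\le K$. The filter multiplies $\bar u_i$ by at least $K/\epsilon_0$ and does not lengthen $w'$.

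The value $\nu$ is good and $\bar\mu-\nu$ is not. Bisection therefore finds a good $\mu$ such that $\mu+\nu$ is not good, using $O(\log(\bar\mu/\nu))$ tests. By (a), $\sigma_p<\mu+2\nu$. Take a space $\mathcal Q\supseteq\mathcal Q_\mu+\mathcal Q_{\mu+2\nu}$ of dimension between $p$ and $2p$, with projector $\Pi$. Output the top $p$ singular triples $(a_i,u_i,v_i)$ of $\Pi A$, with $u_i\in\mathcal Q$. The time is as claimed, and $a_p\ge\mu-\nu$.

We now verify Definition 4.1. Let $\ell=|\{i:\sigma_i\ge\mu+3\nu\}|<p$ and $V=[v_1,\dots,v_\ell]$. By (b), applied at $\mu+2\nu$,

$$\sum_{i\le\ell}\sigma_i^2\ \ge\ \|AV\|_F^2\ \ge\ \|\Pi AV\|_F^2\ \ge\ \sum_{i\le\ell}\|\Pi A\bar v_i\|^2\ \ge\ \sum_{i\le\ell}\sigma_i^2-\zeta^2.\tag{B.1}$$

Hence $\|(I-\Pi)AV\|_F\le\zeta$. Put $A'=A-(I-\Pi)AVV^\top$. Then $\|A-A'\|_2\le\xi$, properties 1 and 2 hold, and $R=A-AVV^\top$.

For property 3 we follow the reverse Eckart-Young argument of [10]. By (B.1), $\|R\|_F^2\le\sum_{i>\ell}\sigma_i^2+\zeta^2$. By Weyl's inequality, $\sigma_i(R)\ge\sigma_{i+\ell}$ for all $i\ge2$. Subtracting the squares gives $\|R\|_2^2\le\sigma_{\ell+1}^2+\zeta^2$. So $\|R\|_2\le\mu+4\nu\le a_p+\tau$. $\square$

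### Proof of Theorem 4.4

We estimate the spectral norm of each gradient within a factor 2 by the power method, in time $\tilde O(\mathsf{nnz}(\nabla))$. Give the $i$-th randomized subroutine call failure probability $\pi/(2i^2)$, and assume that all calls succeed.

If $\bar s_j\ne s_j$, then $\bar s_j=\sigma/10>s_j$. In that case $b(\bar s_j)=0$ and $r(\bar s_j)\le r(s_j)$. Also $\xi_j\le\rho\bar s_j/4$ always. So Lemma 4.2 at scale $\bar s_j$ implies (A.3), and the proof of Theorem 3.2 applies unchanged. Let $J$ be as in that proof. The block sizes of all SVD calls sum to $T=\tilde O(k\kappa)$, and there are $\tilde O(S)$ calls.

We store all iterates as combinations of the at most $T$ rank-one matrices found. Then $\mathsf{nnz}(A_t)\le\mathsf{nnz}(\nabla)+O(T(m+n))$. Since $\|Z_{t-1}\|_*\le1$, Weyl's inequality gives

$$\sigma_p(A_t)\le\frac1p+\frac S{2\beta}\|\nabla f(Y_t)\|_2 .$$

This supplies the input $c$ of Lemma 4.3, and $\sqrt m$ times its value at $p=1$ supplies $\bar c$.

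Put $\Lambda^2=G/(\alpha\bar s_J)$. We have $\tau\ge\bar s_J/(4S)$, $G\ge\alpha$ and $\bar s_J\le2G/\alpha$. Therefore $1+c/\tau=O((1+S/p)\Lambda^2)$. A call with block size $p$ thus costs

$$\tilde O\big((p+S)\,\Lambda\cdot\mathsf{nnz}(A_t)+p^2(m+n)\big).$$

The sum over all calls is $\tilde O\big(k\kappa\,(\mathsf{nnz}(\nabla)+k\kappa(m+n))\,\Lambda\big)$. Finally, (A.6) gives $\bar s_J=\Omega\big(\max\{\varepsilon/\alpha,\sqrt{\varepsilon/(k\alpha)},\sigma\}\big)$, which yields the three terms of the minimum. $\square$

## C Missing Proofs for Section 5

### Proof of Lemma 5.2

Let $m=n=\lfloor k\kappa/4\rfloor$. Since $\kappa\ge16$, we have $n-k\ge k\kappa/8$. Answer the algorithm's queries according to

$$f_0(X)=\frac\beta4\Big(\|X\|_F^2+\frac{(\mathrm{Tr}X-1)^2}n\Big)$$

for as long as the width is at most $n-k$. Let $\Pi$ be a rank-$k$ orthogonal projector that annihilates the columns of all these queries. Define

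$$f(X)=f_0(X)-\frac\beta{4k}\langle\Pi,X\rangle^2 .$$

At each of these queries $\langle\Pi,X\rangle=0$, so $f$ and $f_0$ have the same value and gradient. The algorithm therefore makes the same queries on $f$.

The matrices $I/\sqrt n$ and $\Pi/\sqrt k$ are unit vectors in the Frobenius norm, with inner product $\sqrt{k/n}$. The Hessian of $f$ is $\frac\beta2(\mathrm{Id}+\Delta)$, where $\Delta$ is the difference of the orthogonal projectors onto these two vectors. The non-zero eigenvalues of $\Delta$ are $\pm\sqrt{1-k/n}$. So the Hessian has spectrum in $[\frac{\beta k}{4n},\beta]\subseteq[\alpha,\beta]$.

By Cauchy-Schwarz, $f\ge0$. Also $f(\Pi/k)=0$, so $X^*=\Pi/k$, which lies in $\mathcal B$ and has rank $k$. We have $h(0)=\frac\beta{4n}$. At each query above, writing $y=\mathrm{Tr}X$,

$$h(X)=f_0(X)\ge\frac\beta{4n}\big(y^2+(y-1)^2\big)\ge\frac\beta{8n}.\qquad\square$$

### Proof of Lemma 5.3

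Let $m=2N+k$ and $n=k$, and fix $B\in\mathbb R^{m\times k}$ with orthonormal columns. The instance will be

$$f(X)=\frac{(\sqrt\alpha+\sqrt\beta)^2}8\,\big\|(I-qD)X-\gamma B\big\|_F^2,\qquad\gamma=\frac{1-q}k,$$

for a matrix $D$ with $\|D\|_2\le1$. The singular values of $I-qD$ lie in $[1-q,1+q]$, so $f$ is $\alpha$-strongly convex and $\beta$-smooth. The matrix $X^*=\gamma(I-qD)^{-1}B$ has rank $k$, trace norm at most 1, and $f(X^*)=0$.

*The adversary.* We maintain an orthonormal basis $u_1,u_2,\dots$ of the span of the columns queried so far, for as long as the width is at most $N$. Whenever a vector $u_i$ is added, we choose a unit vector $w_i$ orthogonal to the columns of $B$, to $u_1,\dots,u_i$, and to $w_1,\dots,w_{i-1}$. The dimension allows this. Let $L\le N$ be the final size of the basis, and put

$$D_l=\sum_{i\le l}w_iu_i^\top,\qquad D=D_L .$$

Then $\|D\|_2\le1$. A query $X$ of width $l$ is answered with $D_l$ in place of $D$.

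These answers agree with the final $f$. First, $DX=D_lX$. Second, the residual $R=(I-qD)X-\gamma B$ has columns in the span of $B,u_1,\dots,u_l,w_1,\dots,w_l$. That span is orthogonal to $w_i$ for $i>l$, so $D^\top R=D_l^\top R$. The value and the gradient depend only on $R$ and $D^\top R$.

*A dual certificate.* Define $C_0=B$ and, for $i\in[L]$,

$$y_i=C_{i-1}^\top u_i\in\mathbb R^k,\qquad C_i=C_{i-1}+q^{-1}w_iy_i^\top .$$

Write $C=C_L$. The orthogonality relations give

$$C_l^\top u_i=y_i\ \ (l\ge i-1),\qquad C^\top w_i=y_i/q,\qquad C^\top B=I,\qquad C_l^\top C_l=I+q^{-2}\sum_{i\le l}y_iy_i^\top .$$

In particular, $C^\top(I-qD)u_i=C^\top(u_i-qw_i)=0$. So the residual of every query of width at most $N$ satisfies $C^\top R=-\gamma I$. Projecting $R$ onto the range of $C$ gives $\|R\|_F^2\ge\gamma^2\,\mathrm{Tr}((C^\top C)^{-1})$. The residual at $0$ has squared norm $k\gamma^2$. By the AM-GM inequality,

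$$\frac{h(X)}{h(0)}\ge\frac1k\mathrm{Tr}\big((C^\top C)^{-1}\big)\ge\det(C^\top C)^{-1/k}.\tag{C.1}$$

*The determinant.* Let $\Gamma_l=I+(q^{-2}-1)\sum_{i\le l}y_iy_i^\top$. Since the $u_i$ are orthonormal,

$$C_{l-1}^\top C_{l-1}\succeq\sum_{i\le l}C_{l-1}^\top u_iu_i^\top C_{l-1}=\sum_{i\le l}y_iy_i^\top .$$

This rearranges to $y_ly_l^\top\preceq\Gamma_{l-1}$, so $y_l^\top\Gamma_{l-1}^{-1}y_l\le1$. The matrix determinant lemma then gives $\det\Gamma_l\le q^{-2}\det\Gamma_{l-1}$. Hence $\det\Gamma_L\le q^{-2N}$.

Finally, $(1-q^2)\,C^\top C=\Gamma_L-q^2I\preceq\Gamma_L$. So the right-hand side of (C.1) is at least $(1-q^2)\,q^{2N/k}$. $\square$
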